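# NECAG: Nested Curvature-aided Gradient Method and the Complexity of Second-order Optimization along a Random Walk

Claude

*Autonomous unpublished manuscript*

**Abstract.** A token walks at random through a network of $N$ agents and collects gradients and Hessians of their convex functions. We determine how many steps it needs to minimize the average of these functions, for every irreducible walk and from an arbitrary initial point. Let the Hessians be $L_H$-Lipschitz, let the average be $\mu$-strongly convex, and let the initial distance to the solution be at most $R$. Up to a factor $N^{o(1)}$ and logarithms, the answer is
$$t_{\rm hit}+\Gamma\,(L_HR/\mu)^{2/7}.$$
Here $t_{\rm hit}$ is the maximal hitting time, and $\Gamma$ is the largest commute time between two groups of agents, weighted by the power $2/7$ of the relative size of the smaller group.

The upper bound is attained by a *Nested Curvature-aided Gradient* (NECAG) method and involves neither the condition number nor the dimension. The lower bound holds for all randomized methods. Together they identify the networks on which curvature-aided optimization is globally robust to the topology. For instance, a walk on a three-dimensional grid does essentially as well as independent sampling, although its mixing time is of order $N^{2/3}$.

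## 1 Introduction

Let $N\ge2$ agents seek to solve
$$\min_{\theta\in\mathbb R^d}F(\theta),\qquad F(\theta):=\frac1N\sum_{i=1}^Nf_i(\theta),\tag{1}$$
where $f_i$ is convex, has an $L_H$-Lipschitz Hessian, and is accessible only to agent $i$. In a token method, a single message performs a random walk on the communication graph, and only the agent holding it is active [3, 4]. The cost is the number of steps of the walk.

Wai, Freris, Nedić and Scaglione [1] proposed letting the token carry aggregated Hessians as well as gradients. When started close to the solution, their SUCAG method has an asymptotic linear rate that does not depend on the size or the shape of the network. Farther away, their analysis requires a small step size that does depend on the network. This leaves open how much the topology must cost a method that uses curvature.

Later work has treated random walks and curvature separately. First-order token methods were analyzed through mixing times by Hendrikx [5] and through hitting times by Even [6]. For a single convex function, the second-order complexity is $\Theta(K^{2/7})$ with $K=L_HR^3/\epsilon$ [7–10]. For finite sums with independent sampling, Tsedenov and Kovalev [11] obtained $\tilde O(N+N^{6/7}K^{2/7})$ under averaged assumptions. Zhang, Chen, Li and Zhang [12] obtained $\tilde O(N+N^{5/7}K^{2/7})$ for individually convex and smooth components, with a matching lower bound for zero-respecting methods. These methods can be run along a walk by covering the graph at each iteration, or by waiting a mixing time $t_{\rm mix}$ between samples. On a regular graph, the resulting coefficient of $K^{2/7}$ is, up to logarithms,
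$$\min\{t_{\rm hit},\ t_{\rm mix}N^{5/7}\}.\tag{2}$$

We show that the correct coefficient, up to $N^{o(1)}$ and logarithms, is
$$\Gamma:=\max_{A,B}\Big(\frac{\min\{|A|,|B|\}}N\Big)^{2/7}\operatorname{com}(A,B).\tag{3}$$
The maximum is over disjoint nonempty sets of agents, and $\operatorname{com}(A,B)$ is the long-run number of steps per round trip between them. The walk need not be reversible or aperiodic, and its stationary law need not be uniform. On the three-dimensional grid, (2) is of order $N$, whereas $\Gamma$ is of order $N^{5/7}$. Section 4 shows that no formula in $N$, $t_{\rm hit}$ and $t_{\rm mix}$ can replace $\Gamma$.

**Notation.** We write $\operatorname{avg}_i$ for $\frac1N\sum_i$, and $D_g(x,y):=g(x)-g(y)-\langle\nabla g(y),x-y\rangle$. Norms are Euclidean or spectral. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, except in Section 4. If $\Phi$ is convex with minimizer $x^\star$, then $p=\operatorname{prox}_{\Phi,\lambda}(y):=\arg\min_x\{\Phi(x)+\frac\lambda2\|x-y\|^2\}$ satisfies
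$$\|p-y\|^2+\|p-x^\star\|^2\le\|y-x^\star\|^2.\tag{4}$$

### 1.1 Overview of Curvature-aided Techniques

Curvature-aided tracking [1, 2, 13] replaces $\nabla f_i(x)$ by $\nabla f_i(y)+\nabla^2f_i(y)(x-y)$, where $y$ is an earlier point. Sums of these affine maps fit in a token. The analyses in [1, 2] bound the error by $O(\|x-y\|^2)$. Zhang et al. [12] showed that convexity also bounds the squared error by $4L_H\|x-y\|D_{f_i}(x,y)$, and we use this inequality.

Informally, a walk creates the following difficulty. A group containing a fraction $\alpha$ of the agents contributes a function with an $\alpha L_H$-Lipschitz Hessian, which must be consulted about $(\alpha K)^{2/7}$ times. Small groups may be slow to reach, while large groups must be consulted often. An optimal method has to serve all scales $\alpha$ without knowing which groups matter. It also cannot reuse a minibatch, because the walk does not return to it on demand.

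Our main device splits each component into a quadratic on its high-curvature eigenspace and a convex remainder on its low-curvature eigenspace. The split has a small *relative* error. The token averages the quadratics once. The remainders form a new finite sum of the same type with less sampling noise, so it can be handled recursively with shorter walks. Any agent can construct its own remainder, even if it was not visited at the preceding levels.

Several other ingredients come from earlier work:

- The recursion is in the spirit of nested variance reduction [14] and sliding [15, 16].
- The accelerated loop follows Monteiro and Svaiter [7], with a schedule fixed in advance as in Kovalev and Gasnikov [8].
- The centering step is Allen-Zhu's recursive regularization [17], and the confidence boosting is from [18].
- Our averaging procedure uses the principle that a walk which spreads slowly has a small bottleneck; compare [19].
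- The lower bound combines the cubic chain of [10], the alternation between distant agents of [20, 6], and the flat regions of [21].

## 2 The NECAG method

The method works with *subproblems*
$$\Phi(x)=\Psi(x)+\operatorname{avg}_i g_i(x).\tag{5}$$
Here $\Psi$ is a quadratic carried by the token, with $\nabla^2\Psi\succeq\lambda I$. Each $g_i$ is convex, has an $L_H$-Lipschitz Hessian, and can be evaluated by agent $i$. Given a point $x_0$ within distance $r$ of the minimizer, the task is to find a point within distance $r/2$. Two subroutines are used.

**Averaging.** For $n\in[1,\infty]$, the procedure $\mathrm{AVG}(n)$ follows the walk and assigns weights $w_i\ge0$ to visited agents; the other weights are zero. For any vectors $v_i$ fixed before the call,
$$\mathbb E\Big\|\sum_iw_iv_i-\operatorname{avg}_iv_i\Big\|^2\le\frac1n\operatorname{avg}_i\|v_i\|^2.\tag{6}$$
It is described in Section 2.1.

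**Acceleration.** The procedure $\mathrm{ACC}_M(\Phi;\lambda,x_0,r)$ is an accelerated proximal point method, described in Appendix C. It accesses $\Phi$ only through *requests* $(y',\lambda',x',r')$. A request is *valid* if $x'$ is within $r'$ of $\operatorname{prox}_{\Phi,\lambda'}(y')$. A *correct answer* is a point within $r'/2$ of that proximal point.

From now on, $K:=L_HR/\mu$. For a sufficiently large absolute constant $C_0$, put
$$M:=\Big\lceil C_0e^{\sqrt{\ln N\,\ln\ln(3N)}}\Big\rceil,\qquad\beta:=M^{7/2},\qquad J:=\lceil21\log_2(MN)\rceil.$$
Let $m^\star$ be the least integer $m\ge0$ with $\beta^m/20\ge\min\{K,N\}$.

---

**Algorithm 1.** $\mathrm{HALVE}_{m,n}(\Phi;\lambda,x_0,r)$

Run $\Theta(\log M)$ trials. Return a trial output that lies within $r/3$ of more than half of the outputs, or $x_0$ if there is none.

If $m=0$, a trial draws $w$ by $\mathrm{AVG}(M^5n)$ and outputs the minimizer of $\Psi+\sum_iw_iT_i$, where $T_i$ is the second-order Taylor polynomial of $g_i$ at $x_0$.

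If $m\ge1$, a trial has three steps.

1. **Center.** Set $\Phi_0=\Phi$, $r_j=2^{-j}r$ and $\lambda_j=2^{j-1}\beta\lambda$. For $j=1,\dots,J$, compute
$$\Phi_j=\Phi_{j-1}+\tfrac{\lambda_j}2\|\cdot-x_{j-1}\|^2,\qquad x_j=\mathrm{HALVE}_{m-1,n}(\Phi_j;\lambda_j,x_{j-1},r_{j-1}).$$
If $n<\infty$, set $y=x_J$. Otherwise obtain $y$ by one Newton step for $\Phi_J$ from $x_J$, using $\mathrm{AVG}(\infty)$.

2. **Split.** Set $h=M^{10}L_Hr$. Let $\Pi_i$ be the orthogonal projector onto the eigenspaces of $\nabla^2g_i(y)$ with eigenvalues at most $h$, and let $Q_i=\nabla^2g_i(y)(I-\Pi_i)$. Draw $w$ by $\mathrm{AVG}(M^5n)$ and define
$$\Psi^+(x)=\Psi(x)+\sum_iw_i\Big[\langle\nabla g_i(y),x-y\rangle+\tfrac12(x-y)^\top Q_i(x-y)\Big],$$
$$g_i^+(x)=D_{g_i}\big(y+\Pi_i(x-y),\,y\big),\qquad\Phi^+=\Psi^++\operatorname{avg}_ig_i^+.$$

3. **Accelerate.** Output $\mathrm{ACC}_{2M}(\Phi^+;\lambda,x_0,2r)$. Answer each request $(y',\lambda',x',r')$ by
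$$\mathrm{HALVE}_{m-1,\,M^{17}\beta^m}\big(\Phi^++\tfrac{\lambda'}2\|\cdot-y'\|^2;\ \lambda',x',r'\big).$$

---

The NECAG method, with accuracy $\epsilon$ and failure probability $\delta$, has two phases.

The first phase sets $M_0=2+\lfloor(K/N)^{2/7}\rfloor$ and runs $\mathrm{ACC}_{M_0}(F;\mu,\theta^0,R)$. It restarts from the output with the radius divided by $30$, until the radius is at most $\mu/L_H$. Each request is a subproblem with $g_i=f_i$ and $\Psi=\frac{\lambda'}2\|\cdot-y'\|^2$. It is answered by $\mathrm{HALVE}_{m^\star,\infty}$, using $\Theta(\log((2+K)/\delta))$ trials in this outermost call. The phase is skipped if $K\le1$.

The second phase takes $O(\log\log(\mu R^2/\epsilon))$ Newton steps on $F$, each using $\mathrm{AVG}(\infty)$.

### 2.1 Distributed Implementation

Let $P$ be the transition matrix of the walk and $\pi$ its stationary law. At recursion depth $k$, the function $g_i$ is $f_i$ composed with an affine map, plus an affine function. Agent $i$ can reconstruct both from the at most $k$ enclosing centers, using one oracle call per center. Thus agents store nothing between visits. For each level, the token carries $O(1)$ matrices and a logarithmic number of vectors. It also carries the $N$ scalar accounts introduced below.

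The token moves only during $\mathrm{AVG}$. Each call begins by passing the token on, so an activation serves at most one call and uses at most $m^\star+1$ oracle evaluations.

The token keeps a *virtual clock*, on which an activation of agent $i$ lasts an independent exponential time of mean $1/(N\pi_i)$. On this clock, the walk is a continuous-time chain $Y$ with generator $\mathcal L=\operatorname{diag}(N\pi)(P-I)$ and uniform stationary law. If *marks* are placed on the clock by an independent Poisson process of rate $\gamma$, the agents active at successive marks form a Markov chain with the positive, doubly stochastic kernel
$$P_\gamma=\gamma(\gamma I-\mathcal L)^{-1}.$$

To run $\mathrm{AVG}(n)$, put $\ell=1+\ln N$ and $s=\lfloor N/(65\ell n)\rfloor$. If $s=0$, wait until every agent has been visited and set $w_i=1/N$.

Otherwise define $c_j(i)=\min\{1,4sP_\gamma(i,j)\}$, and call agent $j$ *regular* if $\sum_ic_j(i)\ge2s$. Choose the largest $\gamma\in\{N,N/2,N/4,\dots\}$ for which fewer than $16s$ agents are irregular. Each regular agent $j$ has an account, initially $0$. Let $j_k$ be the agent active at the $k$-th mark.

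- At mark $k$, the account of each regular $j$ increases by $d_k(j):=\min\{c_j(j_k),\,1-\text{current balance}\}$. For irregular $j$, set $d_k(j)=0$.
- At mark $k+1$, the weight of agent $j_{k+1}$ increases by $d_k(j_{k+1})/\big(NP_\gamma(j_k,j_{k+1})\big)$. The agent adds the corresponding multiple of its quadratic to the token.

The call ends one mark after all accounts have reached $1$.

## 3 Convergence Analysis

We use three assumptions.

**A1.** Each $f_i$ is convex and twice continuously differentiable, and $\|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le L_H\|x-y\|$ for all $x,y$, where $L_H>0$.

**A2.** $F$ is $\mu$-strongly convex, and its minimizer satisfies $\|\theta^0-\theta^\star\|\le R$.

**A3.** The active agents $i_0,i_1,\dots$ form an irreducible Markov chain with transition matrix $P$, which the method does not control.

A *token method* knows $P,L_H,\mu,R$. At step $t$ it may evaluate $(f_{i_t},\nabla f_{i_t},\nabla^2f_{i_t})$ at up to $q$ adaptively chosen points. Its memory, computation and randomization are unrestricted.

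Let $t_{\rm hit}=\max_{i,j}\mathbb E_i\min\{t\ge0:i_t=j\}$. A *passage* from $A$ to $B$ is a visit to $B$ such that the preceding visit to $A\cup B$ was in $A$. We define $1/\operatorname{com}(A,B)$ as the almost sure long-run number of passages per step. For singletons, this gives the usual commute time, and enlarging the sets cannot increase it. Hence
$$N^{-2/7}t_{\rm hit}\le\Gamma\le2t_{\rm hit}.\tag{7}$$

**Theorem 1.** *Assume A1–A3, and let $0<\epsilon\le\mu R^2/4$ and $0<\delta\le1/2$. From every initial agent, NECAG returns $\theta$ with $F(\theta)-F(\theta^\star)\le\epsilon$ with probability at least $1-\delta$. It uses $q=O(\sqrt{\log N})$ evaluations per step. Its expected number of steps is at most*
$$\omega_N\big(t_{\rm hit}+\Gamma K^{2/7}\big)\log^4(2+K)\log\frac1\delta+O\Big(t_{\rm hit}\log N\,\log\log\frac{\mu R^2}\epsilon\Big),$$
*where $\omega_N=\exp O\big(\sqrt{\log N\,\log\log(3N)}\big)=N^{o(1)}$.*

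**Theorem 2.** *For every irreducible $P$, all $L_H,\mu,R>0$ and all integers $q,T\ge1$, there is a dimension $d$ with the following property. Suppose a token method stops after $T$ steps and achieves $F(\theta)-F(\theta^\star)\le\mu R^2/4$ with probability at least $3/4$, for every initial agent and every instance on $\mathbb R^d$ satisfying A1 and A2. Then*
$$T=\Omega\big(t_{\rm hit}+\Gamma K^{2/7}\big).$$

Theorem 1 needs no Lipschitz constant for the gradients. The bound in Theorem 2 does not depend on $q$, so in high dimension further local evaluations cannot replace steps of the walk.

Both theorems extend to merely convex $F$ having a minimizer within distance $R$. For the upper bound, add $\frac\mu2\|\theta-\theta^0\|^2$ with $\mu=\epsilon/R^2$ and solve to accuracy $\epsilon/4$. For the lower bound, take $\mu=4\epsilon/R^2$. Up to the same factors, the complexity of the convex problem is therefore
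$$t_{\rm hit}+\Gamma\,(L_HR^3/\epsilon)^{2/7}.$$

The network enters the upper bound through (7) and the next lemma. Put $c(n)=\Gamma n^{2/7}$ for finite $n$, and $c(\infty)=t_{\rm hit}$.

**Lemma 1.** *Under A3, from every initial agent, $\mathrm{AVG}(n)$ is well defined, satisfies (6), and has expected virtual duration $O(c(n)\ell^3)$. Any procedure with expected virtual duration $D$ takes at most $D+2t_{\rm hit}+1$ steps in expectation.*

All lemmas are proved in the appendices.

### 3.1 Proof of Theorem 1

We first show that the recursion is correct and then bound its duration. The splitting step rests on part (b) of the following lemma.

**Lemma 2.** *Let $g$ be convex with an $L_H$-Lipschitz Hessian, and let $h>0$.*

*(a) If $\nabla^2g(y)\preceq hI$, then $\|\nabla g(x)-\nabla g(y)\|^2\le2(h+2L_H\|x-y\|)D_g(x,y)$.*

*(b) For any $y$, let $\Pi$ project onto the eigenspaces of $H=\nabla^2g(y)$ with eigenvalues at most $h$. Put*
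$$\varphi(z)=D_g(y+z,y),\qquad\tilde\varphi(z)=\varphi(\Pi z)+\tfrac12z^\top H(I-\Pi)z.$$
*If $L_H\|z\|\le\eta^2h$ and $0<\eta\le1/4$, then $|\tilde\varphi(z)-\varphi(z)|\le4\eta\,\varphi(z)$.*

The next lemma reduces one problem to about $M$ problems whose ratio $r/\lambda$ is smaller by a factor $M^{7/2}$. In this lemma, $M\ge2$ is an arbitrary integer.

**Lemma 3.** *Let $\Phi$ be differentiable and $\lambda$-strongly convex, with minimizer $x^\star$ and $\|x_0-x^\star\|\le r$. The procedure $\mathrm{ACC}_M(\Phi;\lambda,x_0,r)$ always makes $O(M\log^2M)$ requests. As long as the previous answers are correct, each request is valid and satisfies*
$$\|y'-x^\star\|\le3r,\quad\frac{M^2\lambda}{30}\le\lambda'\le3M^{7/2}\lambda,\quad r'=\Omega\Big(\frac r{M^3}\Big),\quad\frac{r'}{\lambda'}\le M^{-7/2}\frac r\lambda.\tag{8}$$
*If all answers are correct, the output is within $r/30$ of $x^\star$.*

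Call a subproblem with minimizer $x^\star$ *$(m,n)$-admissible* if
$$\|x_0-x^\star\|\le r,\qquad L_Hr/\lambda\le\min\{\beta^m/20,\ n\},\tag{9}$$
$$\nabla^2g_i(x^\star)\preceq n\lambda I\ \text{ for all }i,\qquad\operatorname{avg}_i\|\nabla g_i(x^\star)\|^2\le n(\lambda r)^2.\tag{10}$$
Condition (10) is void for $n=\infty$.

**Lemma 4.** *Let $m\le m^\star$, and let $n\le(MN)^{21}$ or $n=\infty$. On an $(m,n)$-admissible subproblem, each trial outputs a point within $r/6$ of $x^\star$ with probability at least $3/4$, conditionally on the past. With $k$ trials, $\mathrm{HALVE}_{m,n}$ returns a point within $r/2$ except with probability $e^{-\Omega(k)}$.*

*Correctness.* By (8), a request in the first phase has $L_Hr'/\lambda'\le KM_0^{-7/2}\le\min\{K,N\}$. It is therefore $(m^\star,\infty)$-admissible as long as earlier answers are correct. There are $O(M_0\log^3(2+K))$ requests. By Lemma 4, all answers are correct with probability at least $1-\delta$. The phase then ends within distance $\min\{R,\mu/L_H\}$ of $\theta^\star$.

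A Newton step from distance $\rho\le\mu/L_H$ ends at distance at most $L_H\rho^2/(2\mu)$. The gradient at the new point has norm at most $\frac{L_H}2(2\rho)^2\le2\mu\rho$, so the objective gap is at most $2\mu\rho^2$. Thus the second phase reaches accuracy $\epsilon$.

*Duration.* Let $W_m(n)$ be the largest expected virtual duration of Algorithm 1, over all initial agents and all inputs, admissible or not. Set $W_{-1}=0$. Lemmas 1 and 3 give, for some $U=O(\log^4(MN))$ with $U\ge1$,
$$W_m(n)\le U\big[W_{m-1}(n)+M^2c(n)+M\,W_{m-1}(M^{17}\beta^m)\big].$$
Since $c(M^{17}\beta^m)\le\Gamma M^{m+5}$, induction on $m$ yields
$$W_m(n)\le(3U)^{m+1}M^2\big(c(n)+\Gamma M^{m+6}\big).\tag{11}$$
In (11) the fixed powers of $M$ are paid only once. This is because the noise parameter in Step 3 does not depend on the incoming $n$.

We have $m^\star=O\big(1+\sqrt{\log N/\log\log(3N)}\big)$, which gives the bound on $q$. We also have $M^{m^\star}\le1+M(20\min\{K,N\})^{2/7}$. Together with (7), these imply
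$$W_{m^\star}(\infty)\le\omega_N\big(t_{\rm hit}+\Gamma\min\{K,N\}^{2/7}\big).$$
Using $t_{\rm hit}\le\Gamma N^{2/7}$, we obtain
$$M_0\big(t_{\rm hit}+\Gamma\min\{K,N\}^{2/7}\big)=O\big(t_{\rm hit}+\Gamma K^{2/7}\big).$$
Multiplying by the remaining logarithmic factors in the numbers of requests and outermost trials gives the first term of the theorem. Each Newton step takes one cover time, which is $O(t_{\rm hit}\log N)$ by Appendix A. Lemma 1 converts virtual time into steps. ∎

### 3.2 Proof of Theorem 2

Take $\theta^0=0$.

*The hitting time.* Fix an agent $j$ and a unit vector $e$. Give every agent the function $\frac\mu2\|x\|^2$, and add $\mp N\mu R\langle e,x\rangle$ to $f_j$. The minimizers are $\pm Re$, and no point is $\mu R^2/4$-optimal for both signs. The two runs agree until $j$ is visited. Hence $j$ is visited within $T$ steps with probability at least $1/2$, from every initial agent. It follows that $t_{\rm hit}\le2T$.

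Let $A,B$ attain (3). Put $s=\min\{|A|,|B|\}$, $\alpha=s/N$ and $m=\lfloor(\alpha K/49)^{2/7}\rfloor$. If $m<2$, then $\Gamma K^{2/7}=(\alpha K)^{2/7}\operatorname{com}(A,B)=O(t_{\rm hit})$ and we are done. Assume $m\ge2$.

*The instance.* Draw a uniformly random orthonormal system $v_1,\dots,v_{2m-1}$. Put $a=R/\sqrt{2m}$, and write
$$x_{(0)}=a,\qquad x_{(j)}=\langle v_j,x\rangle\ \ (0<j<2m),\qquad x_{(2m)}=0.$$
For a small $\kappa>0$ and $j=1,\dots,2m$, define the *links*
$$\psi_j=(z_j-\kappa\nu)_+^3+2\kappa\nu^3,\qquad z_j(x)=x_{(j-1)}-x_{(j)},\qquad\nu(x)=\sqrt{R^2+\|x\|^2},$$
where $(\cdot)_+$ is the positive part. Let $b=\mu R^2m^2/(\alpha a^3)$. Every agent holds $\frac\mu2\|x\|^2$. In addition, $s$ agents of $A$ hold $b\sum_{j\text{ odd}}\psi_j$, and $s$ agents of $B$ hold $b\sum_{j\text{ even}}\psi_j$. Thus $F=\frac\mu2\|x\|^2+\alpha b\sum_j\psi_j$. Below, $\kappa$ is taken sufficiently small, independently of $d$.

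The function $(x,t)\mapsto(z_j(x)-\kappa t)_+^3+2\kappa t^3$ is jointly convex for $t\ge0$. It is nondecreasing in $t$ for $t\ge\nu(x)$, because $|z_j|\le\sqrt2\,\nu$. So $\psi_j$ is its partial minimum over the convex set $\{t\ge\nu(x)\}$, and is convex.

We have $\|\nabla^k\nu\|=O(\nu^{1-k})$ for $k\le3$. Along any line with unit direction $e$, the locally Lipschitz matrix $\nabla^2\psi_j$ therefore has, almost everywhere, the derivative
$$6\cdot\mathbf 1\{z_j>\kappa\nu\}\,\langle\nabla z_j,e\rangle\,\nabla z_j\nabla z_j^\top+O(\kappa).$$
For indices of equal parity, the vectors $\nabla z_j$ are orthogonal and have norm at most $\sqrt2$. Each $\nabla^2f_i$ is thus Lipschitz with constant
$$(12\sqrt2+O(m\kappa))\,b\le17b=17\cdot2^{3/2}\frac{\mu m^{7/2}}{\alpha R}\le L_H.$$

The point $\sum_ja(1-\frac j{2m})v_j$ has squared norm at most $R^2/3$. Its value is at most $(\frac16+\frac14+o(1))\mu R^2$ as $\kappa\to0$. Hence $F(\theta^\star)\le\mu R^2/2$, and $\|\theta^\star\|\le R$ follows. So A1 and A2 hold.

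Now suppose that $|x_{(m)}|\le\kappa\nu(x)$. If $\|x\|\ge2R$, then $F(x)\ge2\mu R^2$. Otherwise, Jensen's inequality for the first $m$ links gives
$$F(x)\ge\alpha b\,\frac{(a-3(m+1)\kappa R)^3}{m^2}\ge0.9\,\mu R^2.$$
In both cases $x$ is not $\mu R^2/4$-optimal.

*Information.* Set $k_{-1}=0$. Let $k_t=k_{t-1}+1$ if agent $i_t$ holds link $k_{t-1}+1$, and let $k_t=k_{t-1}$ otherwise. In either case, $i_t$ does not hold link $k_t+1$.

Consider a fictitious run in which, at step $t$, the terms $(z_j-\kappa\nu)_+^3$ with $j>k_t$ are deleted before answering. Its queries at step $t$ depend only on the walk, the random seed and $v_1,\dots,v_{k_t}$. Given these, each later $v_j$ is uniform on the unit sphere of the orthogonal complement. By Markov's inequality, each such query satisfies
$$\Pr\big(|x_{(j)}|\ge\kappa\nu(x)/2\big)\le\frac4{\kappa^2(d-2m)}\qquad(j>k_t).$$
The same holds for the output, with $t=T-1$. For large $d$, with probability at least $3/4$ none of these at most $2m(qT+1)$ events occurs.

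In that case, every deleted term held by the active agent has $j\ge k_t+2$ and vanishes near the query. The real and fictitious runs then coincide, and the output fails unless $k_{T-1}\ge m$.

Consequently $\Pr(k_{T-1}\ge m)\ge1/2$ from every initial agent. This event forces at least $\lfloor m/2\rfloor$ passages from $A$ to $B$. Cutting an infinite walk into blocks of $T$ steps gives $1/\operatorname{com}(A,B)\ge\lfloor m/2\rfloor/(2T)$. Hence $T=\Omega(\Gamma K^{2/7})$. ∎

## 4 Examples

Some agent has $\pi_i\le1/N$, so every chain has $t_{\rm hit}\ge N-1$ and $\Gamma\ge N^{5/7}$. Independent uniform sampling has $\operatorname{com}(A,B)=N/|A|+N/|B|$, and thus $\Gamma=2N^{5/7}$. By Theorems 1 and 2 and (7), a family of networks matches independent sampling, up to $N^{o(1)}$ and logarithms, **if and only if**
$$\operatorname{com}(A,B)\le N^{1+o(1)}\min\{|A|,|B|\}^{-2/7}\quad\text{uniformly in }A,B.$$

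For the simple random walk on a graph with edge set $E$, as used in [1], we have $\operatorname{com}(A,B)=2|E|\,R_{\rm eff}(A,B)$, where $R_{\rm eff}$ is the effective resistance with unit edge resistances [22]. This gives a geometric sufficient condition.

**Corollary 1.** *Suppose that the degrees are bounded and that every set of $j\le N/2$ vertices has $\Omega(j^{9/14})$ boundary edges. Then the simple random walk has $t_{\rm hit}=\Theta(N)$ and $\Gamma=\Theta(N^{5/7})$.*

*Proof.* We use the argument of Benjamini and Kozma [23]. Send a unit current from $A$ to $B$, and order the voltages as $u_1\ge\dots\ge u_N$. The edges leaving the top $j\le N/2$ vertices carry nonnegative currents of total at most $1$. At least half of them therefore have voltage drop $O(j^{-9/14})$, and these edges reach $\Omega(j^{9/14})$ further vertices.

After $O(j^{5/14})$ repetitions, the rank has doubled or passed $N/2$, and the voltage has dropped by $O(j^{-2/7})$. Start from $s=\min\{|A|,|B|\}$, sum over the doublings, and argue symmetrically from the bottom. This gives $R_{\rm eff}(A,B)=O(s^{-2/7})$. Now use (3) and (7). ∎

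Cubic grids and tori of fixed dimension $D$ have boundary exponent $1-1/D$ [24], so the corollary covers every $D\ge3$. For $D=2$, the same argument gives $R_{\rm eff}=O(\log(N/s))$, while two opposite bands of linear size have resistance $\Theta(1)$. On the ring, opposite arcs of linear size have resistance $\Theta(N)$. The resulting orders of magnitude are as follows.

| Network | $t_{\rm hit}$ | Coefficient (2), up to logarithms | $\Gamma$ |
|---|---|---|---|
| Bounded-degree expander | $N$ | $N^{5/7}$ | $N^{5/7}$ |
| Torus, $D\ge3$ | $N$ | $N^{\min\{1,\,5/7+2/D\}}$ | $N^{5/7}$ |
| Torus, $D=2$ | $N\log N$ | $N$ | $N$ |
| Ring | $N^2$ | $N^2$ | $N^2$ |
| Two joined expanders | $N$ | $N$ | $N^{19/21}$ |

In the last row, bounded-degree expanders on $N^{2/3}$ and $N-N^{2/3}$ vertices are joined by one edge. The resistance between the two parts is $1$, and all resistances are $O(1)$. Two sets of size at least $s\ge2N^{2/3}$ each have $s/2$ vertices in the large part, so their resistance is $O(1/s)$. Hence $\Gamma=\Theta(N\cdot N^{-2/21})$.

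This graph and the three-dimensional torus have hitting times of the same order. Their lazy walks also have the same mixing time $N^{2/3}$, up to logarithms. Yet for large $K$ their complexities differ by a factor $N^{4/21}$, up to the factors lost in Theorem 1.

## 5 Conclusions

Up to a subpolynomial factor, the global complexity of second-order optimization along any irreducible walk is determined by the hitting time and the weighted commute time $\Gamma$. The robustness to topology that [1] established near the solution can be achieved globally on exactly those networks with $\Gamma=N^{5/7+o(1)}$.

Several limitations remain. The constants in NECAG are large, so the result is a complexity bound and not a practical scheme. For independent sampling, the method of [12] loses only logarithms, and we do not know whether $\omega_N$ can be made polylogarithmic in general. Our lower bound does not address the final $\log\log(1/\epsilon)$ term. Finally, the averaging procedure requires knowledge of $P$.

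## References

[1] H.-T. Wai, N. M. Freris, A. Nedić and A. Scaglione, "SUCAG: Stochastic unbiased curvature-aided gradient method for distributed optimization," arXiv:1803.08198, 2018.

[2] H.-T. Wai, W. Shi, A. Nedić and A. Scaglione, "Curvature-aided incremental aggregated gradient method," arXiv:1710.08936, 2017.

[3] B. Johansson, M. Rabi and M. Johansson, "A randomized incremental subgradient method for distributed optimization in networked systems," *SIAM J. Optim.*, 2009.

[4] S. S. Ram, A. Nedić and V. V. Veeravalli, "Incremental stochastic subgradient algorithms for convex optimization," *SIAM J. Optim.*, 2009.

[5] H. Hendrikx, "A principled framework for the design and analysis of token algorithms," arXiv:2205.15015, 2022.

[6] M. Even, "Stochastic gradient descent under Markovian sampling schemes," *ICML*, 2023.

[7] R. D. C. Monteiro and B. F. Svaiter, "An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods," *SIAM J. Optim.*, 2013.

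[8] D. Kovalev and A. Gasnikov, "The first optimal acceleration of high-order methods in smooth convex optimization," *NeurIPS*, 2022.

[9] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin and A. Sidford, "Optimal and adaptive Monteiro–Svaiter acceleration," *NeurIPS*, 2022.

[10] Y. Arjevani, O. Shamir and R. Shiff, "Oracle complexity of second-order methods for smooth convex optimization," *Math. Program.*, 2019.

[11] A. Tsedenov and D. Kovalev, "An optimal second-order algorithm for finite-sum optimization under average smoothness and convexity," arXiv:2610.10495, 2026.

[12] X. Zhang, L. Chen, Z. Li and J. Zhang, "Near-optimal second-order convex finite-sum optimization under individual smoothness," arXiv:2610.42040, 2026.

[13] R. M. Gower, N. Le Roux and F. Bach, "Tracking the gradients using the Hessian: A new look at variance reducing stochastic methods," *AISTATS*, 2018.

[14] D. Zhou, P. Xu and Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," *NeurIPS*, 2018.

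[15] G. Lan, "Gradient sliding for composite optimization," *Math. Program.*, 2016.

[16] D. Kamzolov, A. Gasnikov and P. Dvurechensky, "Optimal combination of tensor optimization methods," *OPTIMA*, 2020.

[17] Z. Allen-Zhu, "How to make the gradients small stochastically: Even faster convex and nonconvex SGD," *NeurIPS*, 2018.

[18] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[19] S. Arora, B. Barak and D. Steurer, "Subexponential algorithms for unique games and related problems," *FOCS*, 2010.

[20] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.

[21] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

[22] D. Aldous and J. Fill, *Reversible Markov Chains and Random Walks on Graphs*, monograph, 2002.

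[23] I. Benjamini and G. Kozma, "A resistance bound via an isoperimetric inequality," *Combinatorica*, 2005.

[24] B. Bollobás and I. Leader, "Edge-isoperimetric inequalities in the grid," *Combinatorica*, 1991.

## Appendix A. Proof of Lemma 1

**The two clocks.** Let $\sigma$ be an integrable stopping time with $Y_\sigma=Y_0$. By Dynkin's formula, the expected occupation measure up to $\sigma$ is invariant, hence uniform (compare [22]). Activations of $i$ end at rate $N\pi_i$, so the expected number of completed activations is $\mathbb E\sigma$.

Applied to a round trip between two agents, this shows that expected virtual hitting times are at most $2t_{\rm hit}$. Extending any procedure until it returns to its initial agent then proves the last claim of the lemma.

The Markov property gives geometric tails for hitting times, so a union bound gives expected virtual cover time $O(t_{\rm hit}\ell)$. This settles the case $s=0$, since for finite $n$ we then have $t_{\rm hit}\le\Gamma N^{2/7}\le\Gamma(65\ell n)^{2/7}$. Passing the token on at the start of a call costs $1/(N\pi_i)\le(1+t_{\rm hit})/N\le2\Gamma$, which is within the claimed bound. From now on, $s\ge1$, and so $65\ell\le N/s\le130\ell n$.

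**A potential inequality.** Let $A,B$ be disjoint nonempty sets, let $\xi\ge0$, and suppose that $-\mathcal Lu\le\xi$ outside $B$. Then
$$\min_Au-\max_Bu\le\operatorname{com}(A,B)\,\operatorname{avg}_i\xi(i).\tag{12}$$
To see this, consider the successive intervals from an entrance to $A$ until the next entrance to $B$. By Dynkin's formula, the conditional mean of $\int\xi(Y_t)\,dt$ over each interval is at least the left side of (12). These integrals have uniformly bounded conditional second moments. By the martingale strong law, the long-run integral of $\xi$ per passage is at least the left side. By the ergodic theorem it equals the right side, because the long-run virtual time per step is $1$.

**Hitting large sets.** Let $|D|\ge s$, and let $u(i)$ be the expected virtual time to reach $D$ from $i$. Then $-\mathcal Lu=1$ outside $D$. Order the values as $u_1\ge\dots\ge u_N$.

For $j\le N/3$ with $u_j>u_{2j}$, apply (12) to $A=\{u\ge u_j\}$, $B=\{u\le u_{2j}\}\supseteq D$ and $\xi=\mathbf 1_{B^c}$. Both sets have at least $j$ elements, so
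$$u_j-u_{2j}\le2\Gamma(j/N)^{5/7}.$$
Summing over powers of two gives $u_1\le u_{j'}+O(\Gamma)$ for some $j'>N/3$. If $u_{j'}>0$, then (12) with $A=\{u\ge u_{j'}\}$, $B=D$ and $\xi=1$ gives $u_{j'}\le\Gamma(N/s)^{2/7}$.

Thus some $t_s=O(\Gamma(N/s)^{2/7})$, with $t_s\ge1$, bounds both the virtual hitting times of sets of size at least $s$ and the commute times between such sets.

**Few agents are irregular.** We claim that fewer than $16s$ agents are irregular whenever $\gamma\le\gamma_0:=N/(64\ell st_s)$. Suppose instead that $Z$ is a set of $16s$ irregular agents. Each column of $P_\gamma$ sums to $1$. For $j\in Z$, the entries of column $j$ that exceed $1/(4s)$ have total more than $1/2$, and there are fewer than $4s$ of them.

Start with $A=\emptyset$ and $\xi=0$, and repeat the following while $|A|<4s$. Since rows also sum to $1$, some $j\in Z$ has $\sum_{i\in A}P_\gamma(i,j)<1/4$. Its entries exceeding $1/(4s)$ outside $A$ then have total more than $1/4$. As $\sum_{k\le4s}1/k\le\ell$, for some $k<4s$ the $k$ largest of them are all at least $1/(4k\ell)$. Add these $k$ agents to $A$, and increase $\xi(j)$ by $4k\ell$.

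At the end, $4s\le|A|<8s$ and $\sum_j\xi(j)=4\ell|A|<32\ell s$. The function $u=P_\gamma\xi$ is at least $1$ on $A$ and has the same sum as $\xi$. So $B=\{u\le1/2\}$ has at least $N-64\ell s\ge s$ elements. Since $-\mathcal Lu=\gamma(\xi-u)\le\gamma\xi$, inequality (12) gives
$$\tfrac12<t_s\,\gamma\,\frac{32\ell s}N\le\tfrac12,$$
a contradiction. Hence the rate chosen by $\mathrm{AVG}$ exists and satisfies $\gamma\ge\gamma_0/2$.

**Duration.** Fix a regular agent $j$. Retain each mark at agent $i$ independently with probability $c_j(i)$, and let $\chi(i)$ be the expected time to the first retained mark, starting from $i$. Then $\gamma c_j\chi-\mathcal L\chi=1$. Summing over agents gives $\sum_ic_j(i)\chi(i)=N/\gamma$.

The set $\{\chi>N/(\gamma s)\}$ therefore has $c_j$-mass at most $s$. The total mass is at least $2s$ and $c_j\le1$, so the complementary set has at least $s$ elements. By first waiting to reach it, we get
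$$\max\chi\le t_s+N/(\gamma s)\le129\,\ell t_s.$$

Let $\sigma$ be the time at which $\sum_kc_j(j_k)$ first reaches $1$. At that time the sum is at most $2$. By Dynkin's formula, applied first to bounded truncations of $\sigma$,
$$\mathbb E\sigma=\mathbb E\int_0^\sigma(\gamma c_j\chi-\mathcal L\chi)(Y_t)\,dt\le3\max\chi.$$
This holds from every initial agent, so $\sigma$ has geometric tails. By a union bound, all accounts are full in expected time $O(\ell^2t_s)$. The last mark adds $1/\gamma\le2t_s$. The total is $O(\Gamma n^{2/7}\ell^3)$.

**Error.** Given the history up to mark $k$, the next contribution to $\sum_iw_iv_i$ has mean $\frac1N\sum_jd_k(j)v_j$. Since $d_k(j)\le4sP_\gamma(j_k,j)$, its second moment is at most $\frac{4s}{N^2}\sum_jd_k(j)\|v_j\|^2$.

Moreover, $\sum_kd_k(j)=1$ for every regular $j$. Hence $\sum_iw_iv_i$ equals $\frac1N\sum_{j\text{ regular}}v_j$ plus a centered martingale sum with second moment at most $\frac{4s}N\operatorname{avg}_i\|v_i\|^2$. By Cauchy–Schwarz, omitting the irregular agents causes a squared bias of at most $\frac{16s}N\operatorname{avg}_i\|v_i\|^2$. Since $20s/N\le1/n$, (6) follows. ∎

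## Appendix B. Proof of Lemma 2

(a) Put $\rho=\|x-y\|$, $h'=h+2L_H\rho$ and $e=\nabla g(x)-\nabla g(y)$. Then $\|e\|\le h'\rho$, and $\nabla^2g\preceq h'I$ within distance $2\rho$ of $y$. Therefore
$$0\le D_g(x-e/h',\,y)\le D_g(x,y)-\|e\|^2/(2h').$$

(b) We need the inequality
$$\|\nabla\varphi(v)-Hv\|^2\le5L_H\|v\|\,\varphi(v).\tag{13}$$
With constant $4$, it is Lemma 5.1 of [12]. We include a proof of (13) for completeness. Let $\rho=\|v\|>0$ and $e=\nabla\varphi(v)-Hv$, so that $\|e\|\le L_H\rho^2/2$. For every $u$, convexity and Taylor's theorem give
$$\varphi(v+u)\ge\varphi(u)+\langle\nabla\varphi(u),v\rangle\ge\tfrac12u^\top Hu+\langle Hu,v\rangle-\tfrac{L_H\rho}2\|u\|^2-\tfrac{L_H}6\|u\|^3,$$
$$\varphi(v+u)\le\varphi(v)+\langle\nabla\varphi(v),u\rangle+\tfrac12u^\top Hu+\tfrac{L_H\rho}2\|u\|^2+\tfrac{L_H}6\|u\|^3.$$
Hence $0\le\varphi(v)+\langle e,u\rangle+L_H\rho\|u\|^2+\frac{L_H}3\|u\|^3$. Take $u=-e/(2L_H\rho)$, whose norm is at most $\rho/4$. This gives $\varphi(v)\ge\frac{11}{48}\|e\|^2/(L_H\rho)$, which implies (13).

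Now write $z=v+u$ with $v=\Pi z$, and put $b=\frac12u^\top Hu\ge\frac h2\|u\|^2$. Then $\tilde\varphi(z)=\varphi(v)+b$ and $\langle Hv,u\rangle=0$. The segment from $v$ to $z$ lies in the ball of radius $\|z\|$, so
$$|\varphi(z)-\tilde\varphi(z)|\le|\langle\nabla\varphi(v)-Hv,u\rangle|+\tfrac{L_H}2\|z\|\|u\|^2\le\eta\sqrt{10\,\varphi(v)\,b}+\eta^2b\le2\eta\,\tilde\varphi(z).$$
Since $\eta\le1/4$, we get $\tilde\varphi(z)\le2\varphi(z)$, and the claim follows. ∎

## Appendix C. Proof of Lemma 3

**The outer iteration.** Put
$$T=30M,\quad\varepsilon=\frac r{6T^3},\quad\Lambda_k=\frac{\lambda M^3}k,\quad a_k=\frac k{3\Lambda_k},\quad A_k=\sum_{j\le k}a_j.$$
Then $A_0=0$ and $A_k\Lambda_k=(k+1)(2k+1)/18\in[k^2/9,\,k^2/3]$. Start with $z_0=x_0$. For $k=1,\dots,T$, set
$$y_k=\frac{A_{k-1}x_{k-1}+a_kz_{k-1}}{A_k},\qquad p_k=\operatorname{prox}_{\Phi,\Lambda_k}(y_k).$$
Compute $x_k$ with $\|x_k-p_k\|\le\varepsilon$ as explained below. Let $z_k$ be the projection of $z_{k-1}-\frac k3(y_k-x_k)$ onto the ball of radius $r$ around $x_0$. The output is $x_T$.

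We have $\|z_k-x^\star\|\le2r$. By (4) and induction, both $x_k$ and $y_k$ lie within $2r+k\varepsilon\le3r$ of $x^\star$. Hence $d_k:=y_k-p_k$ has norm at most $3r$.

Let $\Delta_k=\Phi(p_k)-\Phi(x^\star)$. Since $\nabla\Phi(p_k)=\Lambda_kd_k$, convexity gives
$$\begin{aligned}A_k\Delta_k-A_{k-1}\Delta_{k-1}&\le\Lambda_k\langle d_k,\,A_kp_k-A_{k-1}p_{k-1}-a_kx^\star\rangle\\&\le-\tfrac{k^2}9\|d_k\|^2+\tfrac k3\langle d_k,z_{k-1}-x^\star\rangle+k^2r\varepsilon.\end{aligned}$$
The update of $z_k$ gives
$$\tfrac12\|z_k-x^\star\|^2\le\tfrac12\|z_{k-1}-x^\star\|^2-\tfrac k3\langle d_k,z_{k-1}-x^\star\rangle+\tfrac{k^2}{18}\|d_k\|^2+2k^2r\varepsilon.$$
Adding and summing over $k$, we obtain
$$A_T\Delta_T+\frac1{18}\sum_kk^2\|d_k\|^2\le\frac{r^2}2+3T^3r\varepsilon=r^2.\tag{14}$$
As $A_T\ge3000/\lambda$, strong convexity yields $\|x_T-x^\star\|\le r/\sqrt{1500}+\varepsilon\le r/30$.

**Computing $x_k$.** Let $p(\tau)=\operatorname{prox}_{\Phi,1/\tau}(y_k)$. The distance $D(\tau)=\|y_k-p(\tau)\|$ is nondecreasing in $\tau$. For $\tau'\ge\tau$, the point $p(\tau)$ is also the proximal point, with parameter $1/\tau'$, of $p(\tau)+\frac{\tau'}\tau(y_k-p(\tau))$. Proximal maps are nonexpansive, so
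$$\|p(\tau')-p(\tau)\|\le(\tau'/\tau-1)D(\tau).\tag{15}$$

Put $\rho_k=r/(k\sqrt M)\ge2\varepsilon$. A *stage* issues requests with $y'=y_k$ and $\lambda'=1/\tau$, halving the radius each time, until the radius is at most $\varepsilon$. It uses $O(\log M)$ requests.

The first stage has $\tau=1/(3\lambda M^{7/2})$ and starts at $y_k$ with radius $3r$. This is valid by (4). If a stage ends at $x$ with $\tau<1/\Lambda_k$, set
$$\hat D=\|y_k-x\|+\varepsilon,\qquad\tau'=\min\Big\{\frac1{\Lambda_k},\ \Big(1+\frac{\rho_k}{2\hat D}\Big)\tau\Big\}.$$
The next stage uses $\tau'$ and starts at $x$ with radius $\rho_k$. This is valid by (15). The stage with $\tau=1/\Lambda_k$ produces $x_k$. All requests satisfy (8), because $\rho_k/\Lambda_k=M^{-7/2}r/\lambda$ and every requested radius exceeds $\varepsilon$.

Since $\hat D\le\|d_k\|+\rho_k$ and $\ln\tau$ increases by $O(\log M)$ in total, iteration $k$ has $O((1+\|d_k\|/\rho_k)\log M)$ stages. By (14) and Cauchy–Schwarz,
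$$\sum_k\frac{\|d_k\|}{\rho_k}=\frac{\sqrt M}r\sum_kk\|d_k\|\le\sqrt{18MT}=O(M).$$
A run with correct answers thus makes $O(M\log^2M)$ requests. The procedure stops and returns $x_0$ if it would exceed this budget, so the bound holds for all inputs and answers. ∎

## Appendix D. Proof of Lemma 4

The constants in this appendix do not depend on $C_0$. We take $C_0$ so large that $M$ and $\sqrt M/J$ exceed each absolute constant required below.

The claim about $\mathrm{HALVE}$ follows from the claim about trials. Except with probability $e^{-\Omega(k)}$, more than half of the $k$ outputs lie within $r/6$ of $x^\star$. Any such output qualifies for selection, and any qualifying output lies within $r/3$ of one of them. We choose the number $\Theta(\log M)$ of trials so that the failure probability is at most $M^{-2}$, and argue by induction on $m$.

**Base case.** For $m=0$, we have $\|\nabla T_i(x^\star)-\nabla g_i(x^\star)\|\le L_Hr^2/2\le\lambda r/40$. For finite $n$, it follows that $\operatorname{avg}_i\|\nabla T_i(x^\star)\|^2\le4n(\lambda r)^2$. By (6), the averaging error for these vectors is at most $\lambda r/10$, except with probability $400/M^5$. For $n=\infty$ the error is zero. The model is $\lambda$-strongly convex, so its minimizer is then within $r/8$ of $x^\star$.

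Now let $1\le m\le m^\star$. Then $\beta^m\le20\beta N$, so $M^{17}\beta^m\le(MN)^{21}\le2^J$. We show that each recursive call is admissible, provided that all previous calls succeeded and that the averaging in Step 2 is accurate. Write $\bar g=\operatorname{avg}_ig_i$ and $\Delta(x)=\Phi(x)-\Phi(x^\star)$.

**Step 1: the centering calls.** Let $x_j^\star$ minimize $\Phi_j$, with $x_0^\star=x^\star$. By (4) and the success of the preceding call,
$$\|x_j^\star-x_{j-1}\|\le r_{j-1},\qquad\|x_j^\star-x_{j-1}^\star\|\le r_{j-1}.$$
Hence $\|x_j^\star-x_{k-1}\|\le2r_{k-1}$ for $k\le j$. Since $\lambda_kr_{k-1}=\beta\lambda r$,
$$\|x_j^\star-x^\star\|\le2r,\qquad\|\nabla\Phi(x_j^\star)\|=\Big\|\sum_{k\le j}\lambda_k(x_{k-1}-x_j^\star)\Big\|\le2J\beta\lambda r.\tag{16}$$
Call $j$ satisfies (9) at level $m-1$, because $r_{j-1}/\lambda_j\le r/(\beta\lambda)$.

For finite $n$, we have $L_Hr\le n\lambda$, so $\nabla^2g_i(x_j^\star)\preceq3n\lambda I\preceq n\lambda_jI$. Also $D_{\bar g}(x_j^\star,x^\star)\le\Delta(x_j^\star)\le4J\beta\lambda r^2$ by (16). Lemma 2(a) and (10) give
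$$\operatorname{avg}_i\|\nabla g_i(x_j^\star)\|^2\le82J\beta\,n(\lambda r)^2\le n(\lambda_jr_{j-1})^2.\tag{17}$$
So call $j$ is admissible.

**Step 1: the center.** We claim that $\|y-x^\star\|\le3r$ and
$$D_{\bar g}(x,y)\le\Delta(x)+M^4\lambda r^2\qquad\text{whenever }\|x-y\|\le4r.\tag{18}$$

Suppose first that $n<\infty$. Then $\|y-x_J^\star\|\le r_J\le r/n$, and $\nabla^2g_i\preceq4n\lambda I$ within $3r$ of $x^\star$. Hence $\|\nabla g_i(y)-\nabla g_i(x_J^\star)\|\le4\lambda r$. By convexity and (16),
$$D_{\bar g}(x,y)\le D_\Phi(x,x_J^\star)+\langle\nabla\bar g(x_J^\star)-\nabla\bar g(y),\,x-y\rangle\le\Delta(x)+O(J\beta\lambda r^2).$$
This proves (18). Together with (17), we also obtain
$$\operatorname{avg}_i\|\nabla g_i(y)\|^2\le M^4n(\lambda r)^2,\qquad\|Q_i\|\le4n\lambda.\tag{19}$$

Suppose next that $n=\infty$. Then $L_Hr_J\le\lambda$, so the Newton step gives $\|y-x_J^\star\|\le r_J$ and $\|\nabla\Phi_J(y)\|\le2L_Hr_J^2\le2\lambda r$. As in (16), it follows that $\|\nabla\Phi(y)\|=O(J\beta\lambda r)$. Now (18) follows from
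$$D_{\bar g}(x,y)\le D_\Phi(x,y)\le\Delta(x)+4r\|\nabla\Phi(y)\|.$$

**Step 2: the split.** Let $\tilde\Phi$ be the function $\Phi^+$ formed with the exact weights $w_i=1/N$, plus the constant $\bar g(y)$. Let $\tilde x$ be its minimizer. Lemma 2(b), with $\eta=2M^{-5}$, and (18) give
$$|\tilde\Phi(x)-\Phi(x)|\le8M^{-5}\Delta(x)+8\lambda r^2/M\qquad(\|x-x^\star\|\le r).$$
On this ball, therefore,
$$\tilde\Phi(x)-\tilde\Phi(x^\star)\ge\tfrac12\Delta(x)-16\lambda r^2/M.$$
By strong convexity, the right side is positive when $\|x-x^\star\|=r/20$. Convexity of $\tilde\Phi$ implies $\|\tilde x-x^\star\|\le r/20$, and the same inequality then gives $\Delta(\tilde x)\le\lambda r^2$. Applying Lemma 2(b) and (18) once more, we get
$$\operatorname{avg}_i\Big[g_i^+(\tilde x)+\tfrac12(\tilde x-y)^\top Q_i(\tilde x-y)\Big]\le3M^4\lambda r^2.\tag{20}$$
Both terms in the bracket are nonnegative.

**Step 2: the averaging error.** The vectors $v_i=\nabla g_i(y)+Q_i(\tilde x-y)$ are determined before $w$ is drawn, and
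$$\nabla\Phi^+(\tilde x)=\sum_iw_iv_i-\operatorname{avg}_iv_i.$$
This vanishes for $n=\infty$. For finite $n$, (19), (20) and $Q_i^2\preceq\|Q_i\|Q_i$ give $\operatorname{avg}_i\|v_i\|^2\le50M^4n(\lambda r)^2$. By (6), except with probability $O(1/M)$,
$$\|\nabla\Phi^+(\tilde x)\|\le\lambda r/20.\tag{21}$$
The weights are nonnegative, so $\nabla^2\Psi^+\succeq\lambda I$. Under (21), the minimizer $x^+$ of $\Phi^+$ is within $r/20$ of $\tilde x$, and thus within $r/10$ of $x^\star$.

**Step 3: the requests.** Since $\|x_0-x^+\|\le2r$, Lemma 3 applies with parameters $2M$ and $2r$. Consider a request, and let $p=\operatorname{prox}_{\Phi^+,\lambda'}(y')$. By (4) and (8),
$$\|p-\tilde x\|\le7r,\quad\|p-y\|\le11r,\quad\|\nabla\Phi^+(p)\|=O(\beta\lambda r),$$
$$\lambda'\ge\lambda,\qquad\lambda'r'=\Omega(\lambda r/M),\qquad r'/\lambda'\le r/(\beta\lambda).$$
Put $n'=M^{17}\beta^m$. The last inequality and the validity of the request give (9) for $(m-1,n')$.

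We have $\nabla^2g_i^+(y)\preceq hI$. Hence $\nabla^2g_i^+\preceq2hI$ within distance $11r$ of $y$, and $2h\le M^{10}\beta^m\lambda\le n'\lambda'$. This is the first part of (10).

Both $g_i^+$ and its gradient vanish at $y$. Lemma 2(a) and (20) therefore give
$$\operatorname{avg}_i\|\nabla g_i^+(\tilde x)\|^2=O(hM^4\lambda r^2).$$
Lemma 2(a) and (21) also give
$$\operatorname{avg}_i\|\nabla g_i^+(p)-\nabla g_i^+(\tilde x)\|^2\le O(h)\,\langle\nabla\Phi^+(p)-\nabla\Phi^+(\tilde x),\,p-\tilde x\rangle=O(h\beta\lambda r^2).$$
Consequently,
$$\operatorname{avg}_i\|\nabla g_i^+(p)\|^2=O\big(M^{14}\beta^m(\lambda r)^2\big)=O\big(M^{16}\beta^m(\lambda'r')^2\big)\le n'(\lambda'r')^2.$$
The request is thus $(m-1,n')$-admissible.

**Conclusion.** A trial makes $J+O(M\log^2M)$ recursive calls. By induction, each call fails with conditional probability at most $M^{-2}$ as long as nothing has failed before it. With probability at least $3/4$, all calls succeed and (21) holds. Lemma 3 then places the output within $r/15$ of $x^+$, and hence within $r/15+r/10=r/6$ of $x^\star$. ∎
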